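# Polling in Proportion to the Age of Changed Information Is Constant-Factor Optimal for Independent Stationary Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of changed information (AoCI) drops only when a delivered update differs from the previous one. Closed-form optimal policies are known for one sensor whose source has equiprobable transitions. We study any number of sensors that share M channels, pay for each update, and observe independent stationary Markov chains that are otherwise arbitrary. We analyze a rule that uses no source or channel statistics and polls each sensor with probability proportional to its weighted AoCI, divided by a price and capped at one. Over memoryless erasure links, and at every horizon, its cost is at most 166 times that of the best policy that knows all statistics and all delivered samples. If the links also have positively correlated two-state Markov outages occupying a fraction at most η < 1/2 of the time, the factor is 166/(1−2η)³, however long the outages last. For finite irreducible sources and memoryless links, we characterize the minimum long-run cost up to absolute constants by a formula in the return times of the sources. In that setting we also find the worst-case factor lost by scheduling without regard to content. It is Θ(c^{1/4}) for one sensor with update cost c ≥ 1, and Θ(N/M) for N sensors with free updates.

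## I. Introduction

A monitor in the Internet of Things needs recent information about the processes it watches. The age of information (AoI) [1] measures recency by timestamps alone, so it rewards an update that repeats what the monitor already holds. Lin, Wang, Xu, Sun and Chen [2] asked whether the AoI is a sufficient measure of freshness. They proposed the age of changed information (AoCI), which the receiver can compute and which only new content resets. For a binary source with equiprobable transitions, they proved that an AoCI threshold is optimal. They left general Markov sources and time-correlated channels for future work.

The journal version [3] treats one sensor whose source has a uniform stationary law. Under a condition on the return probability, it identifies states in which updating is optimal. It gives the optimal threshold in the equiprobable case and uses policy iteration otherwise. For the AoI, by contrast, simple schedulers are known to be within a factor 2 or 4 of optimal in networks [4], [5]. AoI-based scheduling is also within a constant factor for certain estimation problems [6]. Markov sources have been studied under other criteria, including detection delay [7], [8], uncertainty of information [9], and the age of incorrect information [10]. None of these results bounds the AoCI. A poll may now be delivered and still be useless, with a probability that depends on the stored content and can oscillate with the time since the last delivery. We know of no approximation guarantee for the AoCI of a general Markov source, even for one sensor.

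In this paper, we show that the current AoCI values are all that a scheduler needs, up to a constant factor. For independent stationary Markov sources, one memoryless rule competes with the optimal policy at every horizon (Theorem 4). The guarantee covers memoryless links, and also positively correlated Markov outages that occupy less than half of the time. The chains may be periodic, non-reversible, reducible or countably infinite. For finite irreducible sources and memoryless links, we then characterize the optimal cost up to constants (Theorem 5). In the same setting we answer the question of [2] quantitatively: policies based on the AoI lose an unbounded factor, whose exact order we determine (Theorem 6).

The rule is proportional fairness [11] with the AoCI as weight. Proportional fairness and age-dependent sharing have been analyzed in job scheduling [12], [13]. We also use the quadratic accounting of ages from [4], the classical last-exit decomposition [14], and a rescaling of the kind used in contention resolution [15]. The new ingredients are Lemmas 1 and 2. They bound the AoCI from below and from above through the same inequality on return times.

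Section II states the model. Section III presents the policy and its guarantee. Section IV compares it with content-blind and threshold policies, and Section V concludes. Proofs are in the Appendix.

## II. System Overview

### A. System Model

A destination monitors $N$ sensors in slotted time. Sensor $n$ observes a stationary, time-homogeneous Markov chain $(X_{n,t})_{t\ge-1}$ on a finite or countable set. Its stationary law is $\pi_n$, and states of probability zero are discarded. In each slot $t\ge0$ the destination polls at most $M$ sensors, where $1\le M\le N$. We write $a_{n,t}=1$ if sensor $n$ is polled and $a_{n,t}=0$ otherwise. A polled sensor sends $X_{n,t}$ at cost $c_n\ge0$.

Link $n$ has a state $g_{n,t}\in\{0,1\}$, where $0$ denotes outage. This state is a stationary Markov chain that enters outage with probability $\alpha_n\ge0$ and leaves it with probability $\beta_n>0$. We assume nonnegative correlation, that is, $\theta_n=1-\alpha_n-\beta_n\ge0$. The outage fraction is $\eta_n=\alpha_n/(\alpha_n+\beta_n)$, and $\eta=\max_n\eta_n$.

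A packet sent during an outage is lost. Any other packet is delivered if an independent coin with success probability $p_n\in(0,1]$ succeeds. Lost packets are discarded. All sources, link states and coins are mutually independent. We call the links *memoryless* if $\eta=0$. The system of [2] has $N=1$, $\eta=0$ and a symmetric binary source.

### B. Freshness Metric

Let $Y_{n,t}$ be the last value delivered by sensor $n$ before slot $t$, and let $\delta_{n,t}$ be its AoI, so that $Y_{n,t}=X_{n,t-\delta_{n,t}}$. The AoCI evolves as

$$
\Delta_{n,t+1}=\begin{cases}1,&\text{if }X_{n,t}\text{ is delivered in slot }t\text{ and }X_{n,t}\ne Y_{n,t},\\ \Delta_{n,t}+1,&\text{otherwise.}\end{cases}
$$

Initially $\Delta_{n,0}=\delta_{n,0}=1$ and $Y_{n,0}=X_{n,-1}$.

### C. Problem Formulation

Fix a horizon $T\ge1$ and write $\langle\xi\rangle=T^{-1}\sum_{t=0}^{T-1}\mathbb E\,\xi_t$. Given weights $w_n>0$, the cost of a policy $\psi$ is

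$$
J_T(\psi)=\sum_n\langle w_n\Delta_n+c_na_n\rangle .
$$

Its long-run cost is $J(\psi)=\limsup_TJ_T(\psi)$. The infima over policies are $J_T^*$ and $J^*$.

A policy may randomize and may use all model parameters and the whole history of deliveries. We even allow it to know all the link states $g_{n,t}$ in advance. As in [2], [3], it learns about the sources only from delivered samples.

## III. Updating Policy Design

### A. The Proportional Policy

The policy $\psi^\circ$ polls sensor $n$ in slot $t$ with probability

$$
u_{n,t}=\min\Big\{1,\ \frac{w_n\Delta_{n,t}}{c_n+\nu_t}\Big\}. \tag{1}
$$

Here $\nu_t\ge0$ is the least number for which $\sum_nu_{n,t}\le M$, and division by zero gives $+\infty$. Equivalently, $u_t$ maximizes

$$
\sum_n(w_n\Delta_{n,t}\log u_n-c_nu_n)\quad\text{over}\quad\mathcal U=\Big\{u\in[0,1]^N:\sum_nu_n\le M\Big\}. \tag{2}
$$

To realize these probabilities, lay half-open intervals of lengths $u_{n,t}$ end to end. Poll the sensors whose intervals meet a uniformly shifted integer lattice [16].

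For one sensor of unit weight, the rule is to update with probability $\min\{1,\Delta/c\}$. For one channel and free updates, it selects a sensor with probability proportional to $w_n\Delta_n$.

### B. Return Times and the Performance Guarantee

We drop the index $n$ when discussing one sensor. For a state $i$ of its source, define

$$
r_i(j)=\Pr_i(X_j=i),\qquad f_i(j)=1-r_i(j),
$$

$$
q_i(s)=\Pr_i(X_1\ne i,\dots,X_s\ne i),\qquad m_i(s)=\sum_{j=1}^sq_i(j),
$$

where $\Pr_i$ is the law of the chain started from $X_0=i$. Thus $r_i$ is the return probability of [2], and $q_i$ is the tail of the first return time. Splitting at the last visit to $i$ gives

$$
f_i(\delta)=\sum_{j=0}^{\delta-1}r_i(j)\,q_i(\delta-j). \tag{3}
$$

A *profile* assigns to each state a polling rate $v_i\in[0,1]$ and an age scale $\tau_i>0$ such that

$$
(1+pv_i\tau_i)\,m_i(s-1)+\tau_i\big(q_i(s)+1/T\big)\ge1\quad\text{for all }s\ge1. \tag{4}
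$$

Put $\bar v=\sum_i\pi_iv_i$ and $\bar\tau=\sum_i\pi_i\tau_i$. The unavoidable effect of outages is measured by

$$
\Phi_n=\frac{\eta_n}{T}\sum_{t=0}^{T-1}\sum_{j=0}^{t}\theta_n^{\,j},\qquad\text{with }0^0=1.
$$

The first lemma extracts a profile from an arbitrary policy.

**Lemma 1.** *For every policy and every sensor there is a profile with $v_i=\langle a\,\mathbf 1\{X=i\}\rangle/\pi_i$, and hence $\bar v=\langle a\rangle$, such that $H=\langle\Delta\rangle$ satisfies*

$$
H\ge\max\Big\{1,\ \frac{\bar\tau}4,\ \frac1{2(p\bar v+1/T)},\ \Phi\Big\}. \tag{5}
$$

*Proof:* See Appendix B.

The second lemma goes in the opposite direction. The profile in it need not come from the policy being analyzed.

**Lemma 2.** *Consider a memoryless randomized policy whose decisions depend only on the current AoCI vector. Suppose it polls a given sensor with probability $u_t>0$. For any profile of that sensor with $\bar\tau<\infty$, put*

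$$
A=\langle\Delta\rangle,\qquad B=\big\langle(\Delta\,v_X\tau_X/u)^{1/2}\big\rangle,
$$

*where $X$ is the current state of the source. Then*

$$
(1-2\eta)A\le1+2\Phi+2\Big\langle\frac{\Delta}{pu}\Big\rangle^{1/2}+(2A)^{1/3}B^{2/3}+(3A\bar\tau)^{1/2}. \tag{6}
$$

*Proof:* See Appendix C.

Lemma 2 allows $u_t$ to fluctuate with the ages of the other sensors. This lets us combine the single-sensor bounds.

**Lemma 3.** *Let $\eta<1/2$. Suppose that each sensor $n$ has a profile and a number $H_n$ satisfying (5), and that $\sum_n\bar v_n\le M$. Then*

$$
J_T(\psi^\circ)\le\frac{166}{(1-2\eta)^3}\sum_nw_nH_n+\sum_nc_n\bar v_n .
$$

*Proof:* See Appendix D.

**Theorem 4.** *In the model of Section II with $\eta<1/2$, for every horizon $T$,*

$$
J_T(\psi^\circ)\le\frac{166}{(1-2\eta)^3}\,J_T^* .
$$

*The same bound holds between $J(\psi^\circ)$ and $J^*$.*

*Proof:* Apply Lemma 1 to any policy $\psi$. The resulting profiles satisfy $\sum_n\bar v_n\le M$ and $\sum_n(w_nH_n+c_n\bar v_n)=J_T(\psi)$. Lemma 3 bounds $J_T(\psi^\circ)$ by the stated multiple of $J_T(\psi)$. Take the infimum over $\psi$, after taking upper limits in the long-run case. ∎

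The bound has no additive term, so it involves no learning period and no mixing time. We do not claim that 166 is sharp. The following remarks are proved in Appendix E.

*Remark 1.* Suppose the links are memoryless and each source is i.i.d. uniform on at least two symbols, which is the case solved for one sensor in [2], [3]. Then $J(\psi^\circ)\le2J^*$ for every $N$ and $M$.

*Remark 2.* Suppose instead of the limit $M$ that the polled set must be independent in a conflict graph. Assume that no neighborhood contains more than $\chi$ pairwise non-adjacent sensors. Define $\psi^\circ$ by (2), with $\mathcal U$ the convex hull of the indicator vectors of independent sets. Then Theorem 4 holds with $138+29\chi$ in place of 166.

### C. The Minimum Average Cost

Extend $m_{n,i}$ to real arguments by linear interpolation, and put $\gamma_{n,i}(d)=\min\{1,m_{n,i}(d)\}$. Define

$$
L=\inf\sum_{n,i}\pi_{n,i}\Big(\frac{w_nd_{n,i}}{\gamma_{n,i}(d_{n,i})}+\frac{c_n}{p_nd_{n,i}}\Big), \tag{7}
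$$

where the infimum is over $d_{n,i}\ge1/p_n$ with $\sum_{n,i}\pi_{n,i}/(p_nd_{n,i})\le M$.

One can read $d_{n,i}$ as the spacing of deliveries in state $i$, and $\gamma_{n,i}(d_{n,i})$ as the chance that a delivery is useful. Indeed, for integer $d$ and $F=\max_{\delta\le d}f_i(\delta)$, identity (3) gives $(1-F)m_i(d)\le F\le m_i(d)$. Hence $F\le\gamma_i(d)\le2F$.

**Theorem 5.** *Suppose the links are memoryless and each source is finite and irreducible, with at least two states. Then*

$$
L/16\le J^*\le J(\psi^\circ)\le166\,L .
$$

*Proof:* See Appendix F.

Thus, up to constants, the optimal cost depends on a source only through the return-time laws of its individual states.

## IV. Comparison with Baseline Policies

Call a policy *content-blind* if its decisions do not depend on the delivered values. It may still use all statistics, acknowledgements and timestamps. Every AoI-based policy is content-blind, as is the zero-wait policy. Let $J^{\rm b}$ be the infimum of the long-run cost over this class.

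**Theorem 6.** *Under the assumptions of Theorem 5, the following hold with absolute implied constants.*

*(i) For one sensor of unit weight and update cost $c\ge1$, the supremum of $J^{\rm b}/J^*$ over sources and success probabilities is $\Theta(c^{1/4})$.*

*(ii) For $N$ sensors, $M$ channels and free updates, the supremum of $J^{\rm b}/J^*$ over sources, weights and success probabilities is $\Theta(N/M)$.*

*Both orders are attained with reliable links and reversible four-state sources.*

*Proof:* See Appendix G.

The gradual increase of the polling probability in (1) also matters. A threshold on the AoCI alone, which is optimal in [2] at $p_c=1/2$, can fail badly on the same source at other values of $p_c$.

**Proposition 7.** *Consider one sensor of unit weight, a reliable link and update cost $c\ge4$. Let the source be the symmetric binary chain with change probability $p_c=c^{-1/2}$. Every policy that updates exactly when the AoCI is at least a fixed threshold has long-run cost at least $c^{3/4}$. In contrast, $J(\psi^\circ)=O(c^{1/2})$.*

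*Proof:* See Appendix H.

## V. Conclusion

For independent stationary Markov sources, a scheduler that sees only the AoCI values is within a constant factor of the fully informed optimum. This holds over memoryless links and over positively correlated Markov outages whose fraction is bounded away from one half. A scheduler that sees only timestamps can lose a factor of order $c^{1/4}$ or $N/M$. The best constant for (1) remains open, as do non-stationary sources and links that are in outage at least half of the time.

## Appendix

### A. Gaps and Runs

Fix a policy and one sensor. Cut the slots $0,\dots,T-1$ after each delivery from this sensor, and call the pieces *gaps*. A gap consists of slots $e+1,\dots,e+D$, where $e$ is a delivery slot or $e=-1$. In its $\delta$-th slot we have $Y_t=X_e$, $\delta_t=\delta$ and $\Delta_t=\Gamma+\delta$, for some $\Gamma\ge0$ fixed on the gap.

A *run* is a maximal interval of slots in $\{0,\dots,T-1\}$ on which $Y_t$ is constant. It is a union of gaps. On a run of length $\ell$ the AoCI takes the values $1,\dots,\ell$. Hence

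$$
\sum_{\rm runs}\ell=T,\qquad\sum_{\rm runs}\ell^2\le2\sum_t\Delta_t. \tag{8}
$$

Let $\mathcal G_t$ be generated by $X_{-1},\dots,X_t$ together with the entire paths of all other sources, link states, coins and policy randomizations. By independence, $X$ is Markov for this filtration. The destination receives no new value of $X$ before a gap ends. This has two consequences.

**(P1)** For each gap, $e$ is a stopping time. The variables $D$ and $\Gamma$, and all ages, polling probabilities and link states within the gap, are $\mathcal G_e$-measurable. Given $\mathcal G_e$, the sequence $(X_{e+j})_{j\ge0}$ is the source chain started from the stored value $X_e$.

**(P2)** The number $s_t$ of slots from $t$ to the end of its gap, both included, is $\mathcal G_{t-1}$-measurable.

### B. Proof of Lemma 1

Label slot $t$ by $X_{t-1}$. An *$i$-gap* is a gap that contains a slot labelled $i$. Call it *continuing* if it is not the last gap and the delivery that ends it has value $i$. Otherwise call it *terminal*.

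A continuing $i$-gap is followed by an $i$-gap with stored value $i$. The $i$-gaps therefore split into strings of consecutive gaps, each ending at its only terminal gap. The slots labelled $i$ in one string form an *$i$-block*. Let $b_i$ be the expected number of $i$-blocks, which is the expected number of terminal $i$-gaps. Since $\pi_i>0$, we have $b_i>0$. Define

$$
\tau_i=T\pi_i/b_i .
$$

*Verification of (4).* The expected number of continuing $i$-gaps is at most the expected number of deliveries of the value $i$. This is at most $T\pi_ipv_i$.

A terminal $i$-gap is of one of two kinds. Either it is the last gap and $X_{T-1}=i$, or it contains exactly one slot $t$ such that $X_{t-1}=i$ and $X_t,\dots,X_{t+s_t-1}\ne i$. By (P2) and stationarity,

$$
b_i\le\pi_i+\mathbb E\sum_t\mathbf 1\{X_{t-1}=i\}\,q_i(s_t).
$$

Fix $s\ge1$. The values $s_t$ within a gap are distinct, so the terms with $s_t<s$ total at most $m_i(s-1)$ in each $i$-gap. Every other term is at most $q_i(s)$, because $q_i$ is non-increasing. Therefore

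$$
b_i\le\pi_i+m_i(s-1)\,(b_i+T\pi_ipv_i)+T\pi_iq_i(s).
$$

Dividing by $b_i$ gives (4).

*The bound $\bar\tau\le4H$.* Let $W_i$ be the sum of the squared sizes of the $i$-blocks. Their sizes have expected total $T\pi_i$. By Cauchy–Schwarz, $(T\pi_i)^2\le b_i\,\mathbb EW_i$, that is, $T\pi_i\tau_i\le\mathbb EW_i$.

All gaps of a string after the first are consecutive and have stored value $i$, so they lie in one run. A block thus meets at most two runs. Its squared size is at most twice the sum of the squared sizes of these pieces. The blocks of all states are disjoint, so (8) gives

$$
\sum_iW_i\le2\sum_{\rm runs}\ell^2\le4\sum_t\Delta_t .
$$

Taking expectations yields $\bar\tau\le4H$.

*The other bounds.* Clearly $H\ge1$. The expected number of runs is at most $Tp\bar v+1$. Cauchy–Schwarz and (8) then give $T^2\le(Tp\bar v+1)\,2TH$, which is the third bound in (5).

Finally, $\Delta_t-1$ is at least the number of consecutive outage slots immediately before $t$. Since $0\le\theta_n\le1-\beta_n$,

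$$
\mathbb E\Delta_t\ge1+\eta_n\sum_{j=1}^t(1-\beta_n)^{j-1}\ge\eta_n\sum_{j=0}^t\theta_n^{\,j}.
$$

Averaging over $t$ gives $H\ge\Phi_n$. ∎

### C. Proof of Lemma 2

The probability $f_i(\delta)$ may vanish at large $\delta$, so we cannot charge each slot to its own chance of a reset. Instead we use (3) to move the cost of a slot forward to slots where a reset is possible.

*Step 1: one gap.* Fix a gap with stored value $i$ and drop that subscript. Put

$$
\kappa(s)=\min\{1,(1+pv\tau)m(s)\}.
$$

Then $\kappa(0)=0$ and $0\le\kappa(s)-\kappa(s-1)\le(1+pv\tau)q(s)$. By (4), for $s\ge1$,

$$
1-\kappa(s)\le\min\{1,\tau(q(s)+1/T)\}\le\sqrt{\tau(q(s)+1/T)}. \tag{9}
$$

Write the total AoCI of the gap as

$$
\sum_{j=0}^{D-1}(\Gamma+j+1)\Big[f(j)+r(j)\kappa(D-j)+r(j)\big(1-\kappa(D-j)\big)\Big], \tag{10}
$$

and consider its three parts. Since $f(0)=0$, the first is at most $D+\sum_{\delta=1}^D(\Gamma+\delta)f(\delta)$.

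In the second, expand $\kappa(D-j)$ into increments and use $j+1\le\delta$. This part is at most $\sum_{\delta=1}^D(\Gamma+\delta)z(\delta)$, where

$$
z(\delta)=\sum_{j=0}^{\delta-1}r(j)\big[\kappa(\delta-j)-\kappa(\delta-j-1)\big].
$$

We have $z(\delta)\le\kappa(\delta)\le1$. By (3), also $z(\delta)\le(1+pv\tau)f(\delta)$. Hence

$$
z(\delta)\le f(\delta)+\min\{r(\delta),\,pv\tau f(\delta)\}.
$$

*Step 2: the third part.* Sum the third part of (10) over gaps and take expectations. By (9) and Cauchy–Schwarz, the result is at most $(E_1E_2)^{1/2}$, where

$$
E_1=\mathbb E\sum_{\rm gaps}\sum_{j<D}r(j)\tau,\qquad E_2=\mathbb E\sum_{\rm gaps}\sum_{j<D}(\Gamma+j+1)^2r(j)\big(q(D-j)+1/T\big).
$$

By (P1),

$$
E_1=\mathbb E\sum_t\mathbf 1\{X_{t-1}=Y_t\}\,\tau_{Y_t}\le T\bar\tau .
$$

By (3) and $\Delta_t\le T$,

$$
E_2\le\mathbb E\sum_{\rm gaps}(\Gamma+D)^2f(D)+TA .
$$

By (P1) we may replace $f(D)$ by $\mathbf 1\{X_{e+D}\ne X_e\}$. A gap for which this indicator is one is the last gap of a run of length $\Gamma+D$. So (8) gives $E_2\le3TA$.

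From now on $f,r,v,\tau$ are evaluated at the stored value $Y_t$ and, for $f$ and $r$, at the lag $\delta_t$. Steps 1 and 2 give

$$
A\le1+\big\langle\Delta\,(2f+\min\{r,pv\tau f\})\big\rangle+(3A\bar\tau)^{1/2}. \tag{11}
$$

*Step 3: slots outside outages.* Put $\rho_t=pu_t$. Given the source paths, the link states and the past, a delivery occurs in slot $t$ with probability $g_t\rho_t$. A delivery with $X_t\ne Y_t$ ends a run of length $\Delta_t$. By (P1) and (8),

$$
\langle g\rho f\Delta\rangle\le1,\qquad\langle g\rho f\Delta^2\rangle\le2A. \tag{12}
$$

Since $f\le\sqrt f$, Cauchy–Schwarz gives $\langle g\Delta f\rangle\le\langle\Delta/\rho\rangle^{1/2}$. Next,

$$
g\Delta\min\{r,pv\tau f\}\le g\Delta\,r^{2/3}(pv\tau f)^{1/3}=(g\rho f\Delta^2)^{1/3}\big(r\sqrt{\Delta v\tau/u}\,\big)^{2/3}.
$$

By (P1), inside an expectation we may replace $r$ by $\mathbf 1\{X_t=Y_t\}$. Thus $\langle r\sqrt{\Delta v\tau/u}\rangle\le B$. Hölder's inequality and (12) now give

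$$
\big\langle g\Delta\min\{r,pv\tau f\}\big\rangle\le(2A)^{1/3}B^{2/3}.
$$

*Step 4: outage slots.* Because $2f+r\le2$, outage slots contribute at most $2\langle(1-g)\Delta\rangle$ to (11). Put $x_t=\mathbb E[(1-g_t)\Delta_t]$, so that $x_0=\eta_n$. The policy does not foresee link states, so $\Delta_t$ and $g_{t+1}$ are independent given $g_t$. Using $\Delta_{t+1}\le\Delta_t+1$, we obtain

$$
x_{t+1}\le\alpha_n\mathbb E\Delta_t+\theta_nx_t+\eta_n .
$$

Iterate this inequality and average over $t$. Since $\alpha_n/(1-\theta_n)=\eta_n$, the result is

$$
\langle(1-g)\Delta\rangle\le\eta_nA+\Phi_n .
$$

Substituting Steps 3 and 4 into (11) proves (6). ∎

### D. Proof of Lemma 3

Let $A_n$ and $B_n$ be the quantities of Lemma 2 under $\psi^\circ$. Put $\sigma=1-2\eta$, $\mu_{n,t}=w_n\Delta_{n,t}/u_{n,t}$, and

$$
S=\sum_nw_nA_n,\quad U=\sum_nc_n\langle u_n\rangle,\quad H=\sum_nw_nH_n,\quad C=\sum_nc_n\bar v_n,\quad Q=S-U+C.
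$$

Then $J_T(\psi^\circ)=S+U$.

*Step 1: prices.* First-order optimality in (2) gives $\sum_n(\mu_{n,t}-c_n)(y_n-u_{n,t})\le0$ for every $y\in\mathcal U$. That is,

$$
\sum_n\mu_{n,t}y_n\le\sum_n\big(w_n\Delta_{n,t}-c_nu_{n,t}+c_ny_n\big). \tag{13}
$$

This holds on every sample path, so $y$ may be random. Taking $y=\bar v$ gives

$$
\sum_n\bar v_n\langle\mu_n\rangle\le Q. \tag{14}
$$

For a second choice, let $V_n$ and $\tau_n'$ be the profile values of sensor $n$ at its current state $X_{n,t}$. Put

$$
Z_n=1+\frac1M\sum_{n'\ne n}V_{n'},\qquad y_n=V_n/Z_n .
$$

Then $y\in\mathcal U$, because $Z_n\ge\max\{1,\sum_{n'}V_{n'}/M\}$. Since $\mathbb Ey_n\le\bar v_n$, (13) gives $\sum_n\langle\mu_nV_n/Z_n\rangle\le Q$.

The sources are independent and stationary, so $\langle\tau_n'Z_n\rangle\le2\bar\tau_n\le8H_n$. By Cauchy–Schwarz,

$$
\sum_nw_nB_n=\sum_n\Big\langle\Big(\frac{\mu_nV_n}{Z_n}\Big)^{1/2}(w_n\tau_n'Z_n)^{1/2}\Big\rangle\le(8HQ)^{1/2}. \tag{15}
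$$

*Step 2: each sensor.* We claim that

$$
\sigma A_n\le3H_n+3\Big(\frac{H_n\bar v_n\langle\mu_n\rangle}{w_n}\Big)^{1/2}+(2A_n)^{1/3}B_n^{2/3}+(12A_nH_n)^{1/2}. \tag{16}
$$

If $Tp_n\bar v_n\ge8$, then (5) gives $1/p_n\le\frac94H_n\bar v_n$, and (16) follows from (5) and (6). Otherwise (5) gives $H_n\ge T/18$. In that case $A_n\le(T+1)/2\le10H_n$, so the last term of (16) alone is at least $A_n$.

*Step 3: summation.* Multiply (16) by $w_n$ and sum over $n$. Hölder's inequality, (14) and (15) give

$$
\sigma S\le3H+3(HQ)^{1/2}+(16SHQ)^{1/3}+(12SH)^{1/2}. \tag{17}
$$

By the inequality of arithmetic and geometric means,

$$
\begin{aligned}
3(HQ)^{1/2}&\le\tfrac{3\sigma}{20}Q+15H/\sigma,\\
(16SHQ)^{1/3}&\le\tfrac{3\sigma}{20}S+\tfrac{\sigma}{5}Q+20H/\sigma^2,\\
(12SH)^{1/2}&\le\tfrac{3\sigma}{20}S+20H/\sigma .
\end{aligned}
$$

Since $0<\sigma\le1$, substitution into (17) yields $\frac7{20}(2S-Q)\le58H/\sigma^3$. Finally, $2S-Q=S+U-C$ and $58\cdot20/7<166$. ∎

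### E. Proofs of the Remarks

*Remark 1.* Here the change probability is a constant $f_n>0$ at all positive lags. Take any policy of finite long-run cost, with average AoCI values $H_n$ and polling rates $\bar v_n$ at horizon $T$. Its expected number of runs is at most $1+Tp_nf_n\bar v_n$. As in Appendix B, this gives $1/(p_nf_n)\le(2+o(1))H_n\bar v_n$ as $T\to\infty$.

For $\psi^\circ$, (12) and Cauchy–Schwarz give $A_n^2\le\langle\mu_n\rangle/(w_np_nf_n)$. By (14), $S^2\le(2+o(1))HQ$. Therefore

$$
S+U-C=2S-Q\le S^2/Q\le(2+o(1))H,
$$

which proves the remark.

*Remark 2.* The channel constraint enters only through $\bar v\in\mathcal U$ and the construction of $Z_n$. The first property holds for the polling rates of any feasible policy.

For the second, take $Z_n=1+\sum_{n'\sim n}V_{n'}$, where the sum is over the neighbors of $n$. Give each sensor an independent exponential clock of rate $V_n$, and select those that ring before all their neighbors. The selected set is independent and contains $n$ with probability at least $V_n/Z_n$. As $\mathcal U$ is closed downward, $y\in\mathcal U$.

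Now $\mathbb EZ_n\le1+\chi$, so 16 becomes $8(1+\chi)$ in (17). The term $20H/\sigma^2$ becomes $10(1+\chi)H/\sigma^2$. The resulting constant is $\frac{20}7(48+10\chi)\le138+29\chi$. ∎

### F. Proof of Theorem 5

*Upper bound.* Given feasible spacings in (7), put

$$
v_i=\frac1{pd_i},\qquad\tau_i=\frac{d_i}{\gamma_i(d_i)}. \tag{18}
$$

The function $m_i$ is concave, with slope $q_i(s)$ on $[s-1,s]$. Hence $m_i(d_i)\le m_i(s-1)+d_iq_i(s)$ for every $s$. Since $pv_i\tau_i=1/\gamma_i(d_i)$, the left side of (4) is at least $m_i(d_i)/\gamma_i(d_i)\ge1$. Thus (18) is a profile for every $T$.

By Jensen's inequality,

$$
\bar\tau\ge\sum_i\pi_id_i\ge\frac1{p\bar v}\ge\frac1p .
$$

Also $\Phi=0$, so $H=\bar\tau$ satisfies (5). Lemma 3 gives $J(\psi^\circ)\le166L$.

*Lower bound.* Take a policy of finite long-run cost, apply Lemma 1, and let $T\to\infty$. Then $H$ and each $\tau_i\le4H/\pi_i$ stay bounded. By (5), $1/(p\bar v)\le(2+o(1))H$. Put

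$$
d_i=\frac2{p(v_i+\bar v)} .
$$

These spacings are feasible, because $d_i\ge1/p$ and $\sum_i\pi_i/(pd_i)=\bar v$. They also satisfy $pv_id_i\le2$ and $d_i\le(4+o(1))H$.

For $s=\lceil d_i\rceil$ we have $m_i(s-1)\le m_i(d_i)$ and $d_iq_i(s)\le m_i(d_i)$. So (4) gives

$$
1-\tau_i/T\le m_i(d_i)\,(1+pv_i\tau_i+\tau_i/d_i).
$$

It follows that $d_i/\gamma_i(d_i)\le(1+o(1))(d_i+3\tau_i)$. The $\pi$-average of the right side is at most $(16+o(1))H$. Summing over sensors gives $L\le(16+o(1))J_T(\psi)$. ∎

### G. Proof of Theorem 6

*Upper bounds.* Poll each sensor with a constant probability $u\le M/N$, which is content-blind. Apply Lemma 2 with a profile of the form (18), and put $x=\bar\tau/(uA)$. We have $1\le1/p\le\bar\tau$ and $B\le(A\bar\tau/u)^{1/2}$. Dividing (6) by $A$ gives

$$
1\le x+2\sqrt x+(2x)^{1/3}+\sqrt{3x}.
$$

The right side is increasing and is less than 1 at $x=1/40$. Hence $A\le40\bar\tau/u$. Optimizing the spacings, we get

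$$
J^{\rm b}\le40L/u+u\sum_nc_n .
$$

In case (ii), take $u=M/N$ and use $L\le16J^*$. In case (i), take $u=\min\{1,\sqrt{L/c}\}$, which gives $J^{\rm b}\le41\max\{L,\sqrt{cL}\}$. Since $d+c/d\ge2\sqrt c$, we have $L\ge2\sqrt c$. Therefore $J^{\rm b}\le41c^{1/4}L\le656\,c^{1/4}J^*$.

*The source for the lower bounds.* Let $k=\sqrt c$ in case (i) and $k=N/M$ in case (ii). Since $J^{\rm b}\ge J^*$, we may assume $k\ge4$. Take reliable links and unit weights, and put $\varepsilon=k^{-2}$.

The source has a quiet regime with states $\{0,1\}$ and a busy regime with states $\{2,3\}$. In each slot the regime is redrawn with probability $\varepsilon^3$, and a redrawn regime is quiet with probability $1/k$. The value is then drawn afresh. In the quiet regime it is $1$ with probability $\varepsilon$ and $0$ otherwise. In the busy regime it is uniform on $\{2,3\}$. This is an irreducible reversible chain with $\pi_0=(1-\varepsilon)/k$.

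We have $q_0(1)\ge\varepsilon$, and $q_i(1)\ge1/2$ for $i\ne0$. Choose $d_0=2$ and $d_i=2k$ for $i\ne0$. In (18) this gives $\bar v\le1/k$ and $\bar\tau\le6k$. By Theorem 5, $J^*=O(k)$ in case (i) and $J^*=O(Nk)$ in case (ii).

*The cost of a content-blind policy.* Its polls are independent of the sources, so the profile of Lemma 1 has $v_0=\bar v$.

Starting from state $0$, the chain avoids $0$ for $s$ steps only if it takes the value $1$ throughout, or until the regime is first redrawn. Thus $q_0(s)\le\varepsilon^s+2\varepsilon^3$. As $\varepsilon\le1/16$, we get $m_0(2)\le2\varepsilon$ and $q_0(3)\le3\varepsilon^3$. For $T\ge\varepsilon^{-3}$, inequality (4) with $s=3$ gives

$$
1\le2\varepsilon+2\varepsilon\tau_0(\bar v+2\varepsilon^2).
$$

By (5),

$$
\langle\Delta\rangle\ge\frac{\pi_0\tau_0}4\ge\frac{k}{10(\bar v+2k^{-4})}. \tag{19}
$$

In case (i), add the update cost $k^2\bar v$ to (19). The inequality of the means gives

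$$
J^{\rm b}\ge2\sqrt{k^3/10}-2k^{-2}\ge k^{3/2}/2 .
$$

In case (ii), the average of the rates $\bar v_n$ is at most $1/k$, so (19) and convexity give $J^{\rm b}\ge Nk^2/11$. The two ratios are therefore $\Omega(k^{1/2})=\Omega(c^{1/4})$ and $\Omega(k)=\Omega(N/M)$. ∎

### H. Proof of Proposition 7

Under a threshold policy, the lengths and poll counts of successive runs are i.i.d., by the symmetry of the source. Since $p_c\le1/2$, the first poll of a run returns the stored value with probability at least $1/2$. In that event, the number of further polls is geometric with mean $1/p_c$.

Let $\ell$ be the run length. The renewal-reward theorem and $\mathbb E\ell^2\ge(\mathbb E\ell)^2$ give a cost of at least

$$
\frac{\mathbb E\ell}2+\frac{c}{2p_c\,\mathbb E\ell}\ge\sqrt{c/p_c}=c^{3/4}.
$$

For $d=\lceil\sqrt c\,\rceil$ we have $m_i(d)=1-(1-p_c)^d\ge1-e^{-1}$. Hence $L=O(\sqrt c)$, and Theorem 5 gives $J(\psi^\circ)=O(\sqrt c)$. ∎
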